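# Jamming of Basis Descent Methods for the von Neumann and Tsallis Matrix Entropies

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider minimizing a strictly convex, essentially smooth function by exact line searches along finitely many directions, taken in an almost cyclic order. Tseng's convergence theorem for this basis descent method requires an additional steepness condition at the boundary of the domain. We show that, among the matrix power entropies of order $\alpha\le 1$, this condition is necessary. The method converges for all dimensions, bases, starting points and almost cyclic orders if and only if $\alpha\le 0$, which is exactly when the condition holds in all dimensions. For $1/2<\alpha\le 1$, which includes the von Neumann entropy, cyclic coordinate descent on a four-dimensional space of $3\times3$ matrices converges to a matrix of rank one from an open set of starting points, although the optimal solution is the identity. The matrix size and the cost level at which this happens are the smallest possible. For $0<\alpha\le 1/2$ we obtain a rank-one limit with matrices of size $O(\alpha^{-2})$, a redundant set of directions and a suitably chosen almost cyclic order. On diagonal matrices, by contrast, the method converges for every $\alpha<1$. Finally, for every $\alpha\in(0,1]$, the ε-basis descent method can fail to terminate under an admissible choice of descent directions.

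KEY WORDS: Basis descent, coordinate descent, jamming, Legendre function, von Neumann entropy, Tsallis entropy.

## 1. Introduction

Entropy costs are convenient in optimization because their gradients become infinite at the boundary of the domain. An exact line search never reaches this boundary, so one can minimize along one direction at a time as though the boundary were absent. Tseng [Tse89] analyzed a general method of this kind, the basis descent method, which includes coordinate descent. Besides strict convexity of the cost $h$ and a boundedness condition on its level sets, his theorem assumes that

$$\frac{h(X^k)-h(X)}{\|X^k-X\|}\to-\infty \tag{1.1}$$

whenever interior points $X^k$ of $\operatorname{dom}h$ converge to a boundary point $X$ [Tse89, Assumption A(b)]. This holds if $h$ tends to $\infty$ at the boundary. Essential smoothness, in the sense of [Roc70], only ensures (1.1) along rays into the interior. It is natural to ask whether that is enough, at least for the standard entropies.

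Later convergence results retain a hypothesis that keeps the iterates away from the boundary. Luo and Tseng [LuT92] assume that the cost tends to $\infty$ there. In dual form the method consists of Bregman projections for the conjugate $h^*$, and the results of Bauschke and Borwein [BaB97], of Kostic and Salzo [KoS21], and of Ji [Ji22] for matrices assume that $\operatorname{dom}h$ is open. In particular, Ji's theory treats the von Neumann entropy through updates of $\log X$. It does not cover line searches in $X$ itself.

On the negative side, Powell's cycling example [Pow73] has a nonconvex cost. Bolte and Pauwels [BoP22] construct, by interpolation, a smooth convex cost for which the iterates of coordinate descent do not converge, but there the costs still tend to the optimal value. Curvature of the domain is known to destroy the continuity of Bregman distances at the boundary ([BaB97, Example 7.29], [Pau23]). Curvature also drives our examples.

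The aim of this paper is to decide whether (1.1) is needed for the matrix power entropies. This family has a parameter $\alpha\le1$ and contains $-\log\det X$ ($\alpha=0$) and $\operatorname{tr}(X\log X)$ ($\alpha=1$), the matrix versions of the two entropies in [Tse89]. We show that for every $\alpha\in(0,1]$ there are a dimension, a basis, a starting point and an almost cyclic order for which the method *jams*, that is, converges to a nonoptimal point. The cost is analytic in the interior of its domain and strongly convex on bounded sets, and its minimizer is the identity matrix. We know of no earlier example of this kind.

Sec. 2 states the problem and the classification, and Sec. 3 gives the cases of convergence. Sec. 4 constructs the $3\times3$ example for $\alpha>1/2$. Sec. 5 treats $0<\alpha\le1/2$, which needs a different mechanism. Sec. 6 adapts both examples to the ε-basis descent method.

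We write $\mathbb S^n$ for the real symmetric $n\times n$ matrices, with inner product $\langle A,B\rangle=\operatorname{tr}(AB)$ and the associated norm. The symbols $\succ$ and $\succeq$ refer to the positive semidefinite order. Scalar functions act on matrices through their eigenvalues. The matrix $E_{ik}$ has a single nonzero entry, equal to 1, in position $(i,k)$.

## 2. Problem Description

Fix $\alpha\le1$ and put $\beta=1-\alpha$. For $t>0$ let

$$\varphi(t)=\begin{cases}(t^{-\beta}-1)/\beta&\text{if }\alpha<1,\\ -\log t&\text{if }\alpha=1,\end{cases}\qquad g(t)=\int_t^1\varphi(\xi)\,d\xi .$$

Then $g\ge0$, $g(1)=0$ and $g''(t)=t^{\alpha-2}$. The limiting value $g(0)$ is $1/\alpha$ if $\alpha>0$ and $\infty$ otherwise. Define

$$h(X)=\operatorname{tr}g(X)\ \text{ if }X\succeq0,\qquad h(X)=\infty\ \text{ otherwise.}$$

For $\alpha=1$ this is the von Neumann cost $\operatorname{tr}(X\log X-X+I)$. For $0<\alpha<1$ it is the Tsallis cost $-\operatorname{tr}X^\alpha$, up to a positive factor and an affine term. The function $h$ is closed, convex and essentially smooth, with $\nabla h(X)=-\varphi(X)$ for $X\succ0$ [Lew96]. Its level sets are compact. It is strongly convex on bounded subsets of its domain, since $g''$ is bounded away from zero on bounded intervals.

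Given a subspace $L$ of $\mathbb S^n$, consider the problem

$$\begin{array}{ll}\text{Minimize}&h(X)\\ \text{subject to}&X\in I+L.\end{array}\tag{2.1}$$

Its unique solution is $I$. A *basis* in the sense of [Tse89, Sec. 3] is here any finite set of nonzero matrices spanning $L$. The method is as follows.

**Basis Descent Method**

Iter. 0. Fix a basis and a positive definite $X^0\in I+L$.

Iter. r. Select a basis element $D$, and let $X^{r+1}$ minimize $h$ on the line $X^r+\mathbb RD$.

By essential smoothness and strict convexity, $X^{r+1}$ is the unique positive definite point of this line at which

$$\langle\varphi(X^{r+1}),D\rangle=0.\tag{2.2}$$

The order is *almost cyclic* if, for some $\Delta$, every basis element is selected in every $\Delta$ consecutive iterations.

**Fact 1.** For $n\ge2$, condition (1.1) holds if and only if $\alpha\le0$.

**Proof.** If $\alpha\le0$, then $h=\infty$ on the boundary. If $\alpha>0$, take $X=I-E_{11}$ and $X^k=X+e^{-k}E_{11}+k^{-1}E_{22}$. Then $h(X^k)-h(X)=o(1/k)$, so the quotient in (1.1) tends to 0. **Q.E.D.**

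[These matrices are diagonal. Thus, contrary to a remark in [Tse89, Sec. 2], essential smoothness does not imply (1.1) even for separable costs.]

Our main result is the following classification. It follows from Propositions 2, 3 and 4 below.

**Proposition 1.** Let $\alpha\le1$. The basis descent method converges to the solution of (2.1) for every $n$, every $L$, every basis, every starting point and every almost cyclic order if and only if $\alpha\le0$.

## 3. Cases of Convergence

Part (a) of the next result is contained in [Tse89, Proposition 1]. The other parts limit what an example of jamming can look like.

**Proposition 2.** Under an almost cyclic order, $X^r\to I$ in each of the following cases:

(a) $\alpha\le0$;

(b) $\alpha>0$ and $h(X^0)\le2/\alpha$;

(c) $n\le2$;

(d) $0<\alpha<1$ and $L$ consists of diagonal matrices.

**Proof.** The iterates are bounded. Strong convexity and (2.2) give
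$$h(X^r)-h(X^{r+1})\ge c\|X^{r+1}-X^r\|^2$$
for some $c>0$, so $X^{r+1}-X^r\to0$. Let $X^\infty$ be a limit point. Then $h(X^\infty)\le h(X^r)$ for all $r$. Since the order is almost cyclic, for each basis element $D$ there are iterates that converge to $X^\infty$ and satisfy (2.2).

If $X^\infty\succ0$, it follows that $\nabla h(X^\infty)\perp L$. Hence $X^\infty=I$, $h(X^r)\to0$ and $X^r\to I$. This proves (a), since in that case singular matrices have infinite cost.

Suppose that the kernel of $X^\infty$ is spanned by one unit vector $v$. Divide (2.2) by the value of $\varphi$ at the smallest eigenvalue and pass to the limit. This gives $v^TDv=0$ for every basis element $D$. Then $v^TX^\infty v=v^TIv=1$, a contradiction.

Thus, if $\alpha>0$ and $X^r\not\to I$, every limit point has a kernel of dimension at least two. Since some step is nonzero,
$$h(X^0)>h(X^\infty)\ge2/\alpha,$$
which proves (b). If $n\le2$, the only possibility is $n=2$ and $X^\infty=0$. But $h(X)<h(0)$ for all $X\succ0$ near 0, so (c) follows. Part (d) is proved in Appendix C. **Q.E.D.**

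## 4. Jamming of Cyclic Coordinate Descent for $1/2<\alpha\le1$

In this section $1/2<\alpha\le1$, and $L$ is the four-dimensional space of matrices

$$[a,t,b,z]=\begin{pmatrix}a&0&0\\0&t&b\\0&b&z\end{pmatrix}.$$

It contains $I$, so $I+L=L$. We search in cyclic order along the linearly independent directions

$$D^1=[0,0,1,0],\quad D^2=[1,-1,0,0],\quad D^3=[0,0,1,1],\quad D^4=[-4,3,0,0].$$

**Proposition 3.** For every $\bar z\in(0,1)$ there is an $\eta>0$ with the following property. If $X^0=[a,t,b,z]\succ0$ satisfies $a+t<\eta$ and $|z-\bar z|<\eta$, then the iterates converge to $\operatorname{diag}(0,0,z^\infty)$ for some $z^\infty\in(0,1)$.

The cost is invariant under $b\mapsto-b$, so the search along $D^1$ sets $b=0$. The search along $D^2$ then makes $a$ and $t$ equal, say to $s$. The search along $D^3$ lowers the cost by increasing $z$, and in doing so it pushes the small eigenvalue of the lower block far below $s$. The search along $D^4$ partly restores that eigenvalue, but spends four units of $a$ for every three units of $t$. Thus $a+t$ falls in each cycle. We must show that it tends to zero before $z$ gets near 1.

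**Lemma 1.** Let $Z\subset(0,1)$ be a compact interval. For all sufficiently small $s>0$ and all $z\in Z$, the searches from $[s,s,0,z]$ along $D^3$ and then $D^4$ end at $[s-4\tau,\,s+3\tau,\,\theta,\,z+\theta]$, where

$$0<\theta<\sqrt s,\qquad \tau>2s^{7/5}.$$

**Proof.** All estimates below are uniform in $z\in Z$ as $s\to0$.

At the starting point, $\langle\varphi(X),D^3\rangle=\varphi(z)>0$. Hence the first stepsize $\theta$ is positive. The matrix $[s,s,\sqrt s,z+\sqrt s]$ is not positive definite when $z+\sqrt s\le1$, so $\theta<\sqrt s$.

Let $M$ be the lower $2\times2$ block after this step, with eigenvalues $\lambda<\Lambda$. Then $\lambda\le s$ and $z+\theta\le\Lambda\le z+\theta+s$. Linear interpolation of $\varphi$ at the two eigenvalues gives

$$\varphi(M)=\varphi(\Lambda)I+\kappa(\Lambda I-M),\qquad \kappa=\frac{\varphi(\lambda)-\varphi(\Lambda)}{\Lambda-\lambda}>0.\tag{4.1}$$

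Condition (2.2) for $D^3$ therefore reads
$$2\kappa\theta=\varphi(\Lambda)+\kappa(\Lambda-z-\theta)\ge\varphi(\Lambda).$$
Since $\Lambda$ stays in a compact subinterval of $(0,1)$, there is a $c>0$ such that

$$\varphi(\lambda)\ge\kappa(\Lambda-\lambda)\ge c\,s^{-1/2}.\tag{4.2}$$

Now move along $D^4$ by any amount $\tau'\in[0,2s^{7/5}]$, and call the resulting positive definite matrix $X'$. The smaller eigenvalue $\lambda'$ of its lower block satisfies

$$\lambda'\le\lambda+6s^{7/5}\le\max\{2\lambda,\,12s^{7/5}\}.$$

Because $\beta<1/2$, we have $\varphi(s)=o(s^{-1/2})$, and $\varphi(2\lambda)\ge\varphi(\lambda)/2$ for small $\lambda$. Hence (4.2) gives $\varphi(2\lambda)/\varphi(s)\to\infty$. The ratio $\varphi(12s^{7/5})/\varphi(s)$ tends to $7/5$ if $\beta=0$ and to $\infty$ if $\beta>0$. Therefore
$$\varphi(\lambda')\ge(7/5-o(1))\,\varphi(s).$$

The lower block of $X'$ differs from $\operatorname{diag}(0,z)$ by $o(1)$. So its spectral projection for $\lambda'$ tends to $\operatorname{diag}(1,0)$, and its other eigenvalue is less than 1. Consequently $\varphi(X')_{22}\ge(1-o(1))\varphi(\lambda')$. Also $\varphi(s-4\tau')=(1+o(1))\varphi(s)$. We obtain

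$$\langle\varphi(X'),D^4\rangle=3\varphi(X')_{22}-4\varphi(s-4\tau')\ge\bigl(\tfrac15-o(1)\bigr)\varphi(s)>0.\tag{4.3}$$

Thus the cost is still decreasing at $\tau'=2s^{7/5}$. **Q.E.D.**

**Proof of Proposition 3.** Take $Z=[\bar z/2,(1+\bar z)/2]$. Let $[s_k,s_k,0,z_k]$ be the iterate after the search along $D^2$ in cycle $k=0,1,\dots$. Then $s_0<\eta/2$ and $|z_0-\bar z|<\eta$. If $\eta$ is small, then as long as $z_k\in Z$, Lemma 1 gives

$$0<s_{k+1}\le s_k-s_k^{7/5},\qquad z_k<z_{k+1}<z_k+\sqrt{s_k}.$$

By concavity of $s\mapsto s^{1/10}$,

$$s_k^{1/10}-s_{k+1}^{1/10}\ge\tfrac1{10}s_k^{-9/10}(s_k-s_{k+1})\ge\tfrac1{10}\sqrt{s_k}.\tag{4.4}$$

Hence the total increase of $z_k$ is at most $10s_0^{1/10}$. For small $\eta$, induction shows that $z_k\in Z$ for all $k$. It follows that $\sum_k\sqrt{s_k}<\infty$, so $s_k\to0$ and $z_k\to z^\infty\in Z$. The intermediate iterates satisfy $a+t\le2s_k$, $b^2<tz$ and $z_k\le z\le z_{k+1}$, so they have the same limit. **Q.E.D.**

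The example is sharp in two respects. Proposition 2(c) excludes smaller matrices. Also, $h(X^0)\to2/\alpha+g(\bar z)$ as $\eta\to0$, and $g(\bar z)\to0$ as $\bar z\to1$. Thus the level $2/\alpha$ in Proposition 2(b) cannot be raised. [Adding $E_{12}+E_{21}$ and $E_{13}+E_{31}$ gives a linear basis of all of $\mathbb S^3$. By (2.2), searches along these two directions do not move a point of $L$.]

There is also a dual reading. For $\alpha=1$, (2.2) says that $\log X^{r+1}$ is the Bregman projection of $\log X^r$ onto the hyperplane orthogonal to $D$, for the function $\operatorname{tr}\exp(\cdot)$. Hence cyclic Bregman projections onto four hyperplanes through the origin can be unbounded for this function. The open-domain hypothesis mentioned in Sec. 1 cannot simply be omitted.

## 5. Jamming for $0<\alpha\le1/2$

The proof above uses $\varphi(s)=o(s^{-1/2})$, which fails when $\alpha\le1/2$. We now construct a family of matrix blocks, called cells, that act as levers. Each cell converts an oscillation driven by a bounded gradient into a much smaller oscillation that can work against a much larger gradient. We use these oscillations to push the entries of the cells themselves to zero. The main point is that finitely many cells suffice to drive all of their own entries.

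**Proposition 4.** Let $0<\alpha\le1/2$, $J=\lceil2(1-\alpha)(2-\alpha)/\alpha^2\rceil$ and $n=4J+1$. For $L=\mathbb S^n$ there are a basis, a starting point and an almost cyclic order for which $X^r$ converges to a matrix of rank one.

### 5.1. A Single Cell

Put

$$\rho=\frac1{2-\alpha},\qquad\omega=2\rho-1=\alpha\rho,\qquad\bar f=\frac{\beta}{\alpha},\qquad e(f)=(1-\rho)(1+2f).$$

Then $\beta\rho=1-\rho$ and $e(f)-f=\omega(\bar f-f)$. Since $e$ is increasing,

$$f\le e(f)\le\bar f\qquad\text{for }0\le f\le\bar f.\tag{5.1}$$

A *cell* is a $4\times4$ matrix in the span of the five linearly independent matrices

$$U=E_{22}-E_{44},\quad V=E_{11}-E_{33},\quad W^1=E_{44},\quad W^2=E_{12}+E_{21},\quad W^3=E_{33}.$$

Fix $f\in(0,\bar f]$. For small $\delta>0$, put $\mu=\delta^{\rho(1+2f)}$, $\zeta=\delta^\rho$, $s=\delta^{f/2}$ and $c=\sqrt{1-s^2}$. Let $M$ be the $2\times2$ matrix with eigenvalues $\mu,\zeta$ and corresponding eigenvectors $v=(c,-s)^T$, $v'=(s,c)^T$. Define the reference cell

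$$R_f(\delta)=\operatorname{diag}\Bigl(M,\ (c^2\mu^{-\beta}+s^2\zeta^{-\beta})^{-1/\beta},\ (s^2\mu^{-\beta}+c^2\zeta^{-\beta})^{-1/\beta}\Bigr).$$

We attach the following exponents to the five directions. The exponent $d$ measures the size of a coordinate, and $a$ bounds the gradient that resists a change in it.

| | $U$ | $V$ | $W^1$ | $W^2$ | $W^3$ |
|---|---|---|---|---|---|
| $d$ | $\rho$ | $\rho+f$ | $\rho$ | $\rho+f/2$ | $\rho+f$ |
| $a$ | | | $1-\rho$ | $e(f)-f/2$ | $e(f)$ |

For each $W^i$, the difference $d-a$ equals $\omega$ or $\omega(1+f)$. Together with (5.1), this gives

$$0<a\le\bar f,\qquad d-a\ge\omega.\tag{5.2}$$

The next lemma is a direct computation, given in Appendix B.

**Lemma 2.** Let $R=R_f(\delta)$, and let $H$ be the Hessian form of $h$ at $R$. As $\delta\to0$, the following hold.

(a) The eigenvalues of $R$ lie in $[\delta^{1/\alpha},\delta^\rho]$.

(b) $\langle\nabla h(R),U\rangle=\langle\nabla h(R),V\rangle=0$, and
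$$H(U,U)\sim3\delta^{-1},\qquad H(U,V)\sim\delta^{-1-f},\qquad H(V,V)\sim2\delta^{-1-2f}.$$

(c) For each $W=W^i$, we have $\langle\nabla h(R),W\rangle=O(\delta^{-a})$ and $H(W,W)=O(\delta^{-1-2a})$.

(d) The coefficient of each of the five directions in $R_f(\delta)$ has derivative $O(\delta^{d-1})$ with respect to $\delta$.

### 5.2. Coupling the Cells

Take $J$ cells with parameters $f_j=j\bar f/J$, $j=1,\dots,J$. Place them along the diagonal of an $n\times n$ matrix, leaving the last diagonal entry free. Let $R(\delta)$ consist of the reference cells $R_{f_j}(\delta)$ and a last entry 0.

Write $U_j,V_j$ for the first two directions of cell $j$. List the remaining directions of all the cells as $W_1,\dots,W_{3J}$, with exponents $a_l,d_l$. The choice of $J$ gives $\bar f/J\le\omega/2$. Hence, by (5.2), each $l$ has an index $j(l)$ with

$$a_l\le f_{j(l)}\le d_l-\omega/2.\tag{5.3}$$

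Cell $j(l)$ will drive the coefficient of $W_l$. [The first inequality makes it strong enough, and the second makes it fast enough.]

Let $\sigma>0$ be a small constant, and put $F=(5\sigma/\varphi(1/2))E_{nn}$. The basis consists of

$$\pm U_j+F,\qquad V_j,\qquad V_{j(l)}\pm\sigma^2W_l,\tag{5.4}$$

for all $j$ and $l$, together with those $E_{ik}+E_{ki}$, $i<k$, that are not among the $W_l$. It spans $\mathbb S^n$. Our iterates will lie in the span of (5.4), which consists of block diagonal matrices. By (2.2), the additional off-diagonal directions never move them.

For a given $\delta$, put $\hat U_j=\delta U_j$, $\hat V_j=\delta^{1+f_j}V_j$ and $\hat W_l=\delta^{1+f_{j(l)}}W_l$. We define the *$\delta$-coordinates* $(u,x,y,w)$ of a matrix in this span by

$$X=R(\delta)+uE_{nn}+\sigma\sum_j\bigl(x_j\hat U_j+y_j\hat V_j\bigr)+\sigma^3\sum_lw_l\hat W_l.\tag{5.5}$$

**Lemma 3.** There are $\sigma>0$, $\bar\delta>0$ and $\eta\in(0,1/4)$ with the following property. Suppose that $0<\delta\le\bar\delta$, $|u-1/2|\le\eta$, and all $|x_j|,|y_j|,|w_l|\le10$. Then $X\succ0$, and the line searches from $X$ act as follows.

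(a) A search along $\pm U_j+F$ puts $x_j$ within $1/20$ of $(\pm5-y_j)/3$ and changes $u$ by $O(\delta)$.

(b) A search along $V_j$, or along $V_j\pm\sigma^2W_l$ with $j=j(l)$, puts $y_j$ within $1/20$ of $-x_j/2$. In the second case, the change in $w_l$ equals $\pm$ the change in $y_j$.

No other coordinate changes.

**Proof.** We first estimate the gradient on the larger box $|x_j|,|y_j|,|w_l|\le30$. The implied constants are independent of small $\sigma$ and $\delta$.

Let $H$ be the Hessian of $h$ at the leading $4J\times4J$ block of $R(\delta)$. Directions from different cells are $H$-orthogonal. By Lemma 2 and the first inequality in (5.3), each $B\in\{\hat U_j,\hat V_j,\hat W_l\}$ has $H(B,B)=O(\delta)$. Hence the sum $G$ of the last two terms of (5.5) has $H(G,G)=O(\sigma^2\delta)$.

The smallest eigenvalue $\lambda$ of this block satisfies $\lambda^\alpha\ge\delta$. For small $\sigma$, Lemma 4 in Appendix A therefore shows that $X\succ0$, and that adding $G$ changes the derivative along $B$ by $H(G,B)+O(\sigma^2\delta)$. With Lemma 2(b), (c), this yields

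$$\begin{aligned}
\langle\nabla h(X),\hat U_j\rangle/(\sigma\delta)&=3x_j+y_j+O(\sigma)+o(1),\\
\langle\nabla h(X),\hat V_j\rangle/(\sigma\delta)&=x_j+2y_j+O(\sigma)+o(1),\\
\langle\nabla h(X),\sigma^2\hat W_l\rangle/(\sigma\delta)&=O(\sigma),\\
\langle\nabla h(X),\delta F\rangle/(\sigma\delta)&=-5\varphi(u)/\varphi(1/2),
\end{aligned}$$

where $o(1)$ refers to $\delta\to0$. Choose $\sigma$ and $\eta$ small, and then $\bar\delta$ small. On the larger box, and for $|u-1/2|\le2\eta$, we obtain

$$\begin{aligned}
\bigl|\sigma^{-1}\langle\nabla h(X),\pm U_j+F\rangle-\bigl(\pm(3x_j+y_j)-5\bigr)\bigr|&<1/10,\\
\bigl|\sigma^{-1}\delta^{f_j}\langle\nabla h(X),D\rangle-(x_j+2y_j)\bigr|&<1/10,
\end{aligned}\tag{5.6}$$

where $D$ is any of the directions in (b).

On a search line, consider the two points at which the moving coordinate $x_j$ or $y_j$ differs from its stated target by $\pm1/20$. They lie in the larger box. Their $u$-coordinates are within $O(\delta)$ of the starting value, so (5.6) applies if $\bar\delta$ is small. The directional derivative has opposite signs at these two points, so the minimizer lies between them. The remaining assertions follow from (5.4) and (5.5). **Q.E.D.**

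### 5.3. Proof of Proposition 4

Fix $\sigma$, $\eta$ and $\bar\delta$ as in Lemma 3. We arrange the searches in rounds. During a round $\delta$ is fixed, and at its start we require

$$|x_j|\le3,\qquad|y_j|\le2,\qquad|w_l|\le4\qquad\text{for all }j,l.\tag{5.7}$$

The condition $|u-1/2|\le\eta$ is verified at the end of the proof.

A *stroke* of cell $j$ consists of four searches, along

$$U_j+F,\qquad V_j,\qquad-U_j+F,\qquad D,$$

where $D$ is one of the directions in Lemma 3(b). If $|y_j|\le2$ at the start, these searches successively give

$$x_j\in[0.9,2.4],\quad y_j\in[-1.25,-0.4],\quad x_j\in[-2.4,-0.9],\quad y_j\in[0.4,1.25].\tag{5.8}$$

In particular, the last search increases $y_j$ by an amount in $[0.8,2.5]$.

A round has three parts.

1. Perform one stroke of each cell $j$, with $D=V_j$.
2. For each $l$, let $\epsilon_l=1$ if $w_l\ge0$ and $\epsilon_l=-1$ otherwise. Perform a stroke of cell $j(l)$ with $D=V_{j(l)}-\epsilon_l\sigma^2W_l$. Follow it by one search along $V_{j(l)}+\epsilon_l\sigma^2W_l$.
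3. Search along each of the additional off-diagonal directions.

All rounds have the same length and use every basis element. So the order is almost cyclic, with $\Delta$ equal to twice that length.

The stroke in part 2 adds to $w_l$ a number of sign $-\epsilon_l$ and magnitude in $[0.8,2.5]$. It therefore leaves $|w_l|\le3.2$. Both before and after the next search, $y_{j(l)}$ is within $1/20$ of $-x_{j(l)}/2$. That search thus changes $w_l$ by at most $0.1$. Hence (5.7) holds throughout the round, and at its end

$$|x_j|\le2.4,\qquad|y_j|\le1.25,\qquad|w_l|\le3.3.\tag{5.9}$$

Now let $\gamma=\omega/4$ and replace $\delta$ by $\delta-\delta^{2-\gamma}$, keeping $X$ fixed. By Lemma 2(d), each coefficient of $R(\delta)$ changes by $O(\delta^{d+1-\gamma})$. The units of $x_j$, $y_j$ and $w_l$ in (5.5) are $\sigma\delta$, $\sigma\delta^{1+f_j}$ and $\sigma^3\delta^{1+f_{j(l)}}$. Measured in these units, the changes are respectively

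$$O(\delta^{\rho-\gamma}),\qquad O(\delta^{\rho-\gamma}),\qquad O(\delta^{d_l-f_{j(l)}-\gamma})=O(\delta^{\omega/4}),$$

where the last estimate uses the second inequality in (5.3). The units themselves change by factors $1+o(1)$. Thus the coordinates change by $o(1)$, and for small $\delta$ the bounds (5.9) imply (5.7) for the next round.

Start from $X^0=R(\delta_0)+\tfrac12E_{nn}$, and put $\delta_{k+1}=\delta_k-\delta_k^{2-\gamma}$. Concavity gives $\delta_k^\gamma-\delta_{k+1}^\gamma\ge\gamma\delta_k$, so

$$\sum_k\delta_k\le\delta_0^\gamma/\gamma.\tag{5.10}$$

The total movement of $u$ in round $k$ is $O(\delta_k)$. If $\delta_0$ is small, induction and (5.10) show that $|u-1/2|\le\eta$ at every iteration, and that $u$ converges to some $u^\infty>0$. Since $\delta_k\to0$, (5.5) gives $X^r\to u^\infty E_{nn}$. **Q.E.D.**

The directions (5.4) are linearly dependent, as [Tse89] allows, and the signs $\epsilon_l$ are chosen along the trajectory. We do not know whether a fixed cyclic order can jam for every $\alpha\in(0,1/2]$, or whether $n$ must grow as $\alpha\to0$.

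## 6. Nontermination of the ε-Basis Descent Method

Tseng's second method replaces the almost cyclic order by a test on the slope. Consider it for a problem

$$\begin{array}{ll}\text{Minimize}&q(p)=h\bigl(C+\sum_ip_iD^i\bigr)\\ \text{subject to}&p\ge0.\end{array}\tag{6.1}$$

Here the elementary vectors are the multiples of the coordinate vectors. At a point with all $p_i>\varepsilon$, the method stops if every $|\partial q/\partial p_i|\le\varepsilon$. Otherwise it performs an exact search along a coordinate with $|\partial q/\partial p_i|>\varepsilon$. We call any such choice of coordinate *admissible*.

Proposition 6 of [Tse89] asserts finite termination under its Assumption A, whichever admissible choices are made. If $q$ is finite near some feasible point, problem (6.1) meets every part of that assumption except possibly (1.1).

**Proposition 5.** For every $\alpha\in(0,1]$ there are a problem (6.1) and a starting point such that, for all sufficiently small $\varepsilon>0$, the ε-basis descent method has an infinite run of admissible choices.

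**Proof.** It suffices to find an infinite sequence of exact searches from some $X^0\succ0$, along finitely many directions $D^i$, with two properties: the stepsizes are absolutely summable, and the initial slopes are bounded away from zero. Indeed, let every $p_i^0$ exceed the sum of the absolute stepsizes by 1, and put $C=X^0-\sum_ip_i^0D^i$. All coordinates then remain at least 1, and each search is admissible for small $\varepsilon$.

Suppose first that $\alpha\le1/2$. In Sec. 5.3, keep only the strokes. The estimates there remain valid. From the second round on, each stroke starts with $x_j\le-0.8$ and $y_j\in[0.3,1.3]$, if $\delta_0$ is small. By (5.6) and (5.8), each of its four searches then has an initial slope of magnitude at least $\sigma$. The stepsizes in round $k$ are $O(\delta_k)$, so they are summable. We start the run after the first round.

Suppose now that $\alpha>1/2$. In Sec. 4, add $D^5=[0,0,-1,1]$ and $D^6=[1,-1,0,1]$. Start from $[s,s,0,1/2]$ with $s$ small, and repeat the sequence

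$$D^3,\ D^4,\ D^5,\ D^1,\ D^6,\ D^2.$$

Consider one cycle from $[s,s,0,z]$. Write $Y=\varphi(X)$ at the start of each search. While all eigenvalues are at most $3/4$, we have $Y_{33}\ge c_0=\varphi(3/4)>0$. The slopes are as follows.

- For $D^3$, $\langle Y,D^3\rangle=Y_{33}\ge c_0$.
- For $D^4$, (4.3) with $\tau'=0$ gives $\langle Y,D^4\rangle\ge c_0$ when $s$ is small.
- For $D^5$, we have $b>0$, so $Y_{23}<0$ by (4.1). Hence $\langle Y,D^5\rangle\ge c_0$.
- For $D^1$, condition (2.2) for $D^5$ gives $\langle Y,D^1\rangle=Y_{33}\ge c_0$.
- For $D^6$, the matrix is diagonal with $a<t$, so $\langle Y,D^6\rangle\ge c_0$.
- For $D^2$, condition (2.2) for $D^6$ gives $\langle Y,D^2\rangle=-Y_{33}\le-c_0$.

Positive definiteness bounds the steps along $D^5$ and $D^6$ by $3\sqrt s$ and $2s$. Only $D^4$ changes $a+t$. So the cycle ends at $[s',s',0,z']$ with $s'\le s-s^{7/5}$ and $z<z'<z+5\sqrt s$, and all its stepsizes are $O(\sqrt s)$. By (4.4), the stepsizes are summable and the eigenvalues stay below $3/4$, provided the initial $s$ is small. **Q.E.D.**

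Proposition 5 concerns the freedom of choice that the method allows, and makes no claim about a particular implementation of the dual rectification algorithm. Greedy and random selection rules are not covered by our examples.

## Appendix A.

Let $X\succ0$ have eigenvalues $\lambda_i$. In an orthonormal eigenbasis of $X$, the Daleckii–Krein formula [Bha97, Chap. V] gives the Hessian of $h$ as

$$H_X(A,B)=\sum_{i,k}\kappa_{ik}A_{ik}B_{ik}.\tag{A.1}$$

Here $\kappa_{ik}$ is the mean value of $g''(t)=t^{\alpha-2}$ between $\lambda_i$ and $\lambda_k$, read as $g''(\lambda_i)$ if they coincide. The following lemma adapts the local-norm estimate familiar from self-concordant barriers [NeN94].

**Lemma 4.** Let $0<\alpha<1$, and let $\lambda>0$ be the smallest eigenvalue of $X$. Suppose that $H_X(G,G)\le\theta^2\lambda^\alpha$ with $0\le\theta\le1/2$. Then $X+G\succ0$ and, for all $B$,

$$\bigl|\langle\nabla h(X+G)-\nabla h(X),B\rangle-H_X(G,B)\bigr|\le6\theta\sqrt{H_X(G,G)\,H_X(B,B)}.$$

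**Proof.** Since $t^{\alpha-2}\ge\lambda^\alpha t^{-2}$ for $t\ge\lambda$, we have $\kappa_{ik}\ge\lambda^\alpha/(\lambda_i\lambda_k)$. Hence $\|X^{-1/2}GX^{-1/2}\|\le\theta$. Every $X'$ on the segment from $X$ to $X+G$ therefore satisfies
$$(1-\theta)X\preceq X'\preceq(1+\theta)X.$$

The function $t^{-\beta}$ is a positive multiple of $\int_0^\infty\xi^{-\beta}(t+\xi)^{-1}d\xi$. So, for some $c_\beta>0$,

$$H_X(B,B)=c_\beta\int_0^\infty\xi^{-\beta}\operatorname{tr}\bigl[(X+\xi I)^{-1}B(X+\xi I)^{-1}B\bigr]\,d\xi .$$

The matrix $(X'+\xi I)^{-1}$ lies between $(1+\theta)^{-1}$ and $(1-\theta)^{-1}$ times $(X+\xi I)^{-1}$, and $\operatorname{tr}(ABAB)$ is monotone in $A\succeq0$. Thus, as quadratic forms,
$$(1+\theta)^{-2}H_X\le H_{X'}\le(1-\theta)^{-2}H_X.$$
The symmetric form $H_{X'}-H_X$ consequently has norm at most $6\theta$ relative to $H_X$. Integrating along the segment gives the result. **Q.E.D.**

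## Appendix B.

**Proof of Lemma 2.** The last two diagonal entries of $R$ are means of $\mu$ and $\zeta$, so all eigenvalues lie in $[\mu,\zeta]$. Since $\rho(1+2\bar f)=1/\alpha$, part (a) follows. The definition of these two entries gives $\varphi(R)_{33}=\varphi(R)_{11}$ and $\varphi(R)_{44}=\varphi(R)_{22}$. This is the first assertion of (b).

The entries of $R$ are

$$\begin{aligned}
R_{11}&=\delta^{\rho+f}\bigl(1+\delta^{\omega f}(1-\delta^f)\bigr),\\
R_{12}&=\delta^{\rho+f/2}(1-\delta^{2\rho f})(1-\delta^f)^{1/2},\\
R_{22}&=\delta^\rho\bigl(1-\delta^f+\delta^{(1+2\rho)f}\bigr),\\
R_{33}&=\delta^{\rho+2\rho f}\bigl(1-\delta^f+\delta^{(3-2\rho)f}\bigr)^{-1/\beta},\\
R_{44}&=\delta^\rho\bigl(1-\delta^f+\delta^{\omega f}\bigr)^{-1/\beta}.
\end{aligned}$$

The coefficients of $U,V,W^1,W^2,W^3$ are $R_{22}$, $R_{11}$, $R_{22}+R_{44}$, $R_{12}$, $R_{11}+R_{33}$. Differentiating, and using $2\rho>1$, proves (d).

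By (A.1), the upper $2\times2$ block contributes to $H(A,B)$ the amount

$$\delta^{-1-2f}(v^TAv)(v^TBv)+2\kappa(v^TAv')(v^TBv')+\delta^{-1}(v'^TAv')(v'^TBv'),$$

where

$$\kappa=\frac{\varphi(\mu)-\varphi(\zeta)}{\zeta-\mu}=O\bigl(\delta^{-1-2f(1-\rho)}\bigr)=o(\delta^{-1-f}).$$

For the upper blocks of $U$, $V$ and $W^2$, the triples $(v^TAv,\,v^TAv',\,v'^TAv')$ are respectively

$$(s^2,-cs,c^2),\qquad(c^2,cs,s^2),\qquad(-2cs,\,c^2-s^2,\,2cs).$$

The scalar blocks have second derivatives $R_{33}^{\alpha-2}\sim\delta^{-1-2f}$ and $R_{44}^{\alpha-2}\sim\delta^{-1}$. Substituting $s^2=\delta^f$ gives the rest of (b). It also gives

$$H(W^1,W^1)=O(\delta^{-1}),\quad H(W^2,W^2)=O(\delta^{-1-f}),\quad H(W^3,W^3)=O(\delta^{-1-2f}).$$

By (5.1), the corresponding exponents $a$ are at least $0$, $f/2$ and $f$. This proves the Hessian bounds in (c). Finally, the derivatives of $h$ along $W^1,W^2,W^3$ have magnitudes $\varphi(R_{44})$, $2cs(\varphi(\mu)-\varphi(\zeta))$ and $\varphi(R_{33})$. These are $O(\delta^{-(1-\rho)})$, $O(\delta^{f/2-e(f)})$ and $O(\delta^{-e(f)})$, as required. **Q.E.D.**

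## Appendix C.

**Proof of Proposition 2(d).** Identify diagonal matrices with vectors, and write $t^r$ for the iterates. Suppose that they do not converge to the solution. By Sec. 3, $\min_jt_j^r\to0$. Choose times $r(\nu)\to\infty$ at which this minimum takes a record low value $m_\nu$, so that $m_\nu\to0$.

Pass to a subsequence such that, for every integer $k\le0$,

$$t^{r(\nu)+k}/m_\nu\to\tau^k\in[1,\infty]^n,$$

and the direction $u^k$ of the search ending at $t^{r(\nu)+k}$ is eventually independent of $\nu$. Let $N_k=\{j:\tau_j^k<\infty\}$. The set $N_0$ is nonempty. Multiplying (2.2) by $m_\nu^\beta$ and passing to the limit gives

$$\sum_{j\in N_k}u_j^k(\tau_j^k)^{-\beta}=0.\tag{C.1}$$

We claim that $N_k\subseteq N_{k-1}$. If $u^k$ vanishes on $N_k$, the search does not move these coordinates. Otherwise, by (C.1), $u^k$ has entries of both signs on $N_k$. Positivity of the preceding iterate then forces the stepsize to be $O(m_\nu)$. The claim follows in both cases. Hence there are a nonempty set $N$ and an index $k_0$ such that $N_k=N$ for all $k\le k_0$.

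Restrict all vectors to $N$, and let $\Psi(\tau)=\sum_{j\in N}\tau_j^\alpha$. For $k\le k_0$, the difference $\tau^k-\tau^{k-1}$ is a multiple of $u^k$. By (C.1) and concavity, $\Psi(\tau^{k-1})\le\Psi(\tau^k)$. So these points lie in a compact box in $[1,\infty)^N$. On this box $\Psi$ is strongly concave, which gives
$$\sum_{k\le k_0}\|\tau^k-\tau^{k-1}\|^2<\infty.$$

Let $\tau$ be a limit point of $\tau^k$ as $k\to-\infty$. The almost cyclic order and (C.1) imply that $\sum_{j\in N}u_j\tau_j^{-\beta}=0$ for every basis element $u$. Therefore $\sum_{j\in N}\tau_j^{-\beta}t_j^r$ is a positive constant, independent of $r$. But it is $O(m_\nu)$ along $r=r(\nu)+k_0$, a contradiction. **Q.E.D.**
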